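# A Bracket and Integral Test for Uniform Event-triggered Regulation of Analytic Strict-feedback Systems With Unbounded Oscillating Parameters

Claude

*Autonomous unpublished manuscript*

**Summary.** In this article, we determine how far the boundedness assumption on the time-varying parameters of a strict-feedback system can be relaxed to bounds on their integrals, $|\int_s^t\theta_j|\le\delta\,\omega_j(t-s)$. Here $\omega_j$ is a concave modulus of continuity and $\delta$ is unknown, so the parameters may be unbounded. The regressors vanish at the origin, and the control coefficient lies between unknown positive constants. For real-analytic regressors, we prove that global regulation, with state and input bounds uniform over the parameter class, is possible if and only if every pair of parameters either multiplies commuting vector fields or satisfies $\int_0^1\omega_j'\omega_l'\,dh<\infty$. For Hölder moduli, the integral condition reads $\beta_j+\beta_l>1$. Sufficiency needs only smooth regressors: an event-triggered state feedback without parameter estimates gives exponential convergence and a positive minimum inter-event time. Necessity holds against every deterministic causal controller, even when $\delta$ is known and arbitrarily small.

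## 1 Introduction

Event-triggered control reduces communication by holding the input until a triggering condition is met. For strict-feedback systems with unknown constant parameters, it can be combined with adaptive backstepping [1]. Tan, Wu and Liu [2] proposed such a scheme for fast time-varying parameters. Building on the congelation of variables method [3], they assume that the parameter stays in a compact set of unknown radius and that the control coefficient has a known upper bound.

Related designs strengthen the conclusion or widen the class of plants. Reference [4] obtains exponential stability for parameter-varying systems. The recent work [5] achieves assignable output attenuation by partial-state feedback when parameters, disturbances and input coefficients have arbitrary unknown bounds. In all these works the parameters are bounded. Stochastic designs [6] admit white noise, but rely on its probabilistic structure.

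The theory of driven differential equations suggests that the size of a parameter matters less than the regularity of its primitive. Young's inequality [7] and its extension to differential equations [8] handle primitives with Hölder exponent above $1/2$, and Stieltjes integrals under more general regularity conditions are studied in [9]. Continuity alone suffices when the driven vector fields commute [10, 11]. Otherwise, fast oscillations can create motion along Lie brackets [12, 13]. Local stability of given equations driven by Hölder paths is studied in [14].

These results leave three problems open for feedback design:

1. Can a strict-feedback system with regressors of arbitrary growth be regulated globally under unbounded oscillating parameters?
2. Can the inter-event times stay away from zero while the oscillations become ever larger and faster?
3. For a given plant, where does regulation become impossible for every controller?

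We answer them for parameter classes defined by moduli of continuity. The main tool is a change of variables that removes the oscillations one scale at a time and records the drift they create. The contributions are as follows.

- For smooth regressors satisfying the pairwise condition (C) below, an event-triggered controller achieves global regulation at an exponential rate with a positive minimum inter-event time (Theorem 1). This covers all systems considered in [2] and needs no known bound on the control coefficient.
- For every real-analytic plant violating (C), no deterministic causal controller achieves regulation with uniform state and input bounds (Theorem 2). Thus (C) is exact for each such plant.
- For the example in [2], every modulus can be tolerated, but no single controller achieves uniform regulation for all moduli (Proposition 1).

The form of the controller is known. It combines funnel and prescribed-performance feedback [15, 16], exponential scaling [17] and a decaying triggering threshold [18]. To our knowledge, the criterion, the analysis under unbounded parameters and the converse are new.

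Section 2 formulates the problem. Section 3 develops the change of variables and the controller, and Section 4 proves the two theorems. Section 5 treats examples, and Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\underline x_i=(x_1,\dots,x_i)$, and $Dg$ is the Jacobian of $g$. The Lie bracket is $[g_1,g_2]=Dg_2\,g_1-Dg_1\,g_2$. A *modulus* is a continuous, nondecreasing, concave function $\omega_j$ on $[0,1]$ with $\omega_j(0)=0$ and $\omega_j(1)=1$. Its right derivative $\omega_j'$ is nonincreasing, and
$$h\le\omega_j(h),\qquad \omega_j'(h)\le\omega_j(h)/h .$$
Piecewise continuous signals are understood to be locally bounded.

## 2 System description and preliminaries

### 2.1 Problem formulation

We study the system of [2],
$$
\begin{cases}
\dot x_i=x_{i+1}+\phi_i^\top(\underline x_i)\theta(t), & i=1,\dots,n-1,\\
\dot x_n=b(t)u+\phi_n^\top(\underline x_n)\theta(t),
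\end{cases}\tag{1}
$$
where $\theta(t)\in\mathbb R^q$, the regressors $\phi_i$ are smooth, and $\phi_i(0)=0$. The state is measured. Let $g_j=(\phi_{1j},\dots,\phi_{nj})^\top$ be the vector field multiplied by $\theta_j$. Then (1) reads
$$\dot x=f(t)+\sum_{j=1}^q g_j(x)\theta_j(t),\qquad f=(x_2,\dots,x_n,bu)^\top .\tag{2}$$
Fix moduli $\omega_1,\dots,\omega_q$ and put $\omega=\omega_1+\dots+\omega_q$.

**Assumption 1.** The parameter $\theta$ is piecewise continuous and, for an unknown $\delta>0$,
$$\Big|\int_s^t\theta_j(r)\,dr\Big|\le\delta\,\omega_j(t-s),\qquad 0\le t-s\le1,\quad j=1,\dots,q.\tag{3}$$
We denote this class by $\Theta_\delta$.

**Assumption 2.** The coefficient $b$ is piecewise continuous and has a known sign, taken to be positive. There are unknown constants with $0<\ell_b\le b(t)\le\bar b$.

**Remark 1.** The bounded parameters of [2] correspond to $\omega_j(h)=h$. For $0<\beta<1$, the signal $e^{(1-\beta)t}\cos(e^t)$ has exponentially growing amplitude, yet satisfies (3) with $\omega_j(h)=h^\beta$ and $\delta=3$. Indeed, its integral over $[s,s+h]$ has magnitude at most $3\min\{e^{-\beta s},e^{(1-\beta)s}h\}\le3h^\beta$.

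By a *controller* we mean any deterministic rule that assigns an input to $x(0)$ and $(\theta,b)$ causally: two parameter pairs that agree on $[0,t)$ give the same input there. This includes dynamic and event-triggered feedback, and even laws that measure $\theta$.

A controller achieves *uniform regulation* if the following hold for every $x(0)$, $\delta$, $\ell_b$ and $\bar b$.

- **(R1)** For each $T$, the solutions exist on $[0,T]$, and $|x|+|u|$ has a bound there that is independent of the admissible pair $(\theta,b)$.
- **(R2)** For each admissible pair, $x(t)\to0$.

These requirements are weaker than global uniform asymptotic stability with a uniformly bounded input. We impose (R1) because each individual $\theta$ is bounded on $[0,1]$. Without it, a controller that reaches the origin at time $1$, however large its input, would make the moduli irrelevant.

Let $\mathcal N$ be the set of pairs $j<l$ with $[g_j,g_l]\not\equiv0$. Our criterion is
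$$\int_0^1\omega_j'(h)\,\omega_l'(h)\,dh<\infty\qquad\text{for every }(j,l)\in\mathcal N.\tag{C}$$

### 2.2 Event-triggering mechanism

Choose $\lambda>0$ and $0<\gamma_u\le1$, and let $\sigma(t)=\sigma_0e^{-\lambda t}$. The constant $\sigma_0$ and the continuous signal $u_e$ are designed in Section 3.2. Starting from $t_1=0$, we use
$$u(t)=u_e(t_k)\ \text{ on }[t_k,t_{k+1}),\qquad t_{k+1}=\inf\{t>t_k:|u_e(t_k)-u_e(t)|\ge\gamma_u\sigma(t)\}.\tag{4}$$
This is the mechanism of [2] with its constant threshold multiplied by $\sigma$.

## 3 Event-triggered controller design

We first estimate the effect of the parameters without using their size, and then construct the controller recursively.

### 3.1 Congelation of the oscillations

In this subsection, $g_1,\dots,g_q$ are arbitrary smooth vector fields on a Euclidean space, and $\mathcal N$ is the set of their noncommuting pairs.

Let $w^0,\dots,w^N$ be Lipschitz maps from a compact interval $I$ to $\mathbb R^q$. They will be successively finer approximations of the primitive $w^N$ of $\theta$. For $1\le m\le N$ and $0\le\tau\le1$, put
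$$v^m=w^m-w^{m-1},\qquad w^{m,\tau}=w^{m-1}+\tau v^m,\qquad c_{jl}^{m,\tau}=v_j^m\dot w_l^{m,\tau}-v_l^m\dot w_j^{m,\tau}.$$
Define the following functions of time:
$$a_{jl}=\sum_{m=1}^N\int_0^1c_{jl}^{m,\tau}\,d\tau,\qquad \bar a=\sum_{(j,l)\in\mathcal N}\sum_{m=1}^N\int_0^1|c_{jl}^{m,\tau}|\,d\tau .$$

**Lemma 1.** *For every compact set $K$ there are $\varepsilon_0,C>0$, depending only on $K$ and the vector fields, with the following property. Let $y:I\to K$ solve $\dot y=f(t)+\sum_jg_j(y)\dot w_j^N$ with $f$ integrable, and suppose that $\sum_m|v^m|\le\varepsilon\le\varepsilon_0$ on $I$. Then there is an absolutely continuous $\tilde y$ such that*
$$|\tilde y(t)-y(t)|\le C\sum_m|v^m(t)|\tag{5}$$
*for all $t\in I$ and, almost everywhere,*
$$\Big|\dot{\tilde y}-f-\sum_jg_j(\tilde y)\dot w_j^0-\sum_{(j,l)\in\mathcal N}a_{jl}\,[g_j,g_l](y)\Big|\le C\varepsilon\,(|f|+\bar a).\tag{6}$$

*Proof:* Set $y^N=y$. For $m=N,\dots,1$ and each fixed $t$, solve
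$$\partial_\tau\xi=\sum_jv_j^m(t)\,g_j(\xi),\qquad \xi(1,t)=y^m(t),$$
and set $y^{m-1}(t)=\xi(0,t)$. Finally, let $\tilde y=y^0$.

The vector fields and their first two derivatives are bounded on a ball containing the $1$-neighborhood of $K$. While the concatenation of the $N$ curves stays in this ball, its length is at most $C\sum_m|v^m(t)|$. For small $\varepsilon_0$ it therefore never leaves the ball, and (5) follows. Flows depend smoothly on their data, so each $y^m$ is absolutely continuous.

Fix a time at which $y$ and all $w^m$ are differentiable and the equation for $y$ holds. Along the $m$th curve, define
$$E_m(\tau)=\partial_t\xi-\sum_lg_l(\xi)\dot w_l^{m,\tau}.$$
The variational equation is $\partial_\tau\partial_t\xi=\sum_j\dot v_j^mg_j(\xi)+\sum_jv_j^mDg_j(\xi)\,\partial_t\xi$. When we differentiate $E_m$, the terms containing $\partial_\tau\dot w^{m,\tau}=\dot v^m$ cancel, leaving
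$$\partial_\tau E_m=\Big(\sum_jv_j^mDg_j(\xi)\Big)E_m-\sum_{(j,l)\in\mathcal N}c_{jl}^{m,\tau}[g_j,g_l](\xi).\tag{7}$$
The endpoint values are
$$E_N(1)=f,\qquad E_m(0)=E_{m-1}(1)\ \ (m\ge2),\qquad E_1(0)=\dot{\tilde y}-\sum_jg_j(\tilde y)\dot w_j^0 .$$
Over all $N$ curves, the norm of the matrix in (7) has integral at most $C\varepsilon$. The norm of the forcing term has integral at most $C\bar a$. Gronwall's inequality gives $|E_m(\tau)|\le C(|f|+\bar a)$, with $C$ independent of $N$.

Now integrate (7) in $\tau$ and sum over $m$. The matrix term contributes at most $C\varepsilon(|f|+\bar a)$. Since $|\xi-y|\le C\varepsilon$, replacing $\xi$ by $y$ in the brackets changes the result by at most $C\varepsilon\bar a$. This proves (6). ∎

**Lemma 2.** *Suppose that (C) holds. For every compact $K$ and every $\delta>0$ there are $C>0$ and $\bar h\in(0,1/2]$ with the following property. If $\theta\in\Theta_\delta$, $0<h=t-s\le\bar h$, $f$ is integrable, and $y:[s,t]\to K$ solves $\dot y=f+\sum_jg_j(y)\theta_j$, then*
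$$\Big|y(t)-y(s)-\int_s^tf\Big|\le C\,\omega(h)\Big(1+\int_s^t|f|\Big).\tag{8}$$

*Proof:* Let $I=[s,t]$ and $w(r)=\int_s^r\theta$. For $m\ge0$, put $h_m=2^{-m}h$ and $L_j^m=2\delta\omega_j'(h_m)$, and define
$$w_j^m(r)=\min_{r'\in I}\big\{w_j(r')+L_j^m|r-r'|\big\}.$$
This function is $L_j^m$-Lipschitz, nondecreasing in $m$, and at most $w_j$. Concavity gives $\omega_j(d)\le\omega_j(h_m)+\omega_j'(h_m)d$ for $d\in[0,1]$. Hence, by (3),
$$0\le w_j-w_j^m\le\delta\omega_j(h_m).\tag{9}$$

Moreover, $w^N=w$ for some finite $N$. If $\omega_j'(0+)=\infty$, this holds for the $j$th component because $w_j$ is Lipschitz on $I$ and $L_j^m\to\infty$. Otherwise $w_j$ is $\delta\omega_j'(0+)$-Lipschitz, and $L_j^m$ tends to twice that constant.

The increments $v_j^m$ are nonnegative. By (9), their tail sums are at most those of the sequence $\delta\big(\omega_j(h_{m-1})-\omega_j(h_m)\big)$. Since $L_l^m$ is nonnegative and nondecreasing in $m$, summation by parts yields
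$$
\begin{aligned}
\sum_{m\ge1}v_j^mL_l^m&\le2\delta^2\sum_{m\ge1}\big(\omega_j(h_{m-1})-\omega_j(h_m)\big)\omega_l'(h_m)\\
&\le2\delta^2\sum_{m\ge1}h_m\,\omega_j'(h_m)\,\omega_l'(h_m)\le4\delta^2\int_0^1\omega_j'\omega_l' .
\end{aligned}
$$
As $|\dot w_l^{m,\tau}|\le L_l^m$, condition (C) gives $\bar a\le C$.

Apply Lemma 1 with $\varepsilon=\delta\omega(h)$, which is at most $\varepsilon_0$ when $\bar h$ is small. Integrate (6) over $I$, using $h|\dot w_j^0|\le2\delta\omega_j(h)$ and $h\le\omega(h)$. Together with (5) at both endpoints, this gives (8). ∎

**Remark 2.** For commuting fields, Lemma 1 reduces to the transformation of Doss and Sussmann [10, 11]. Identity (7) is a form of the classical formula for differentiating a flow with respect to a parameter [19], and Lipschitz approximation under a concave modulus is also classical [20]. Here the monotonicity of the approximations keeps the total change of variables small, however many scales are present.

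### 3.2 Recursive design

Choose a nonincreasing, locally Lipschitz function $\kappa:(0,1]\to[1,\infty)$ with
$$\omega\big(d/\kappa(d)\big)=o(d)\qquad\text{as }d\to0.\tag{10}$$
Such a function always exists, since it suffices to make $\omega(1/\kappa(d))\le d^2$. Because $\omega(h)\ge h$, condition (10) forces $\kappa(d)\to\infty$. The single choice $\kappa(d)=e^{1/d}$ works for all Hölder moduli.

If $x(0)=0$, apply $u\equiv0$. Otherwise set
$$\sigma_0=2n\,\kappa(1/2)^{n-1}|x(0)|,\qquad y=x/\sigma .$$

*Step 1:* Put $\alpha_0=0$, $z_1=y_1$ and $\alpha_1=-\kappa(1-|z_1|)z_1$.

*Step $i$ $(i=2,\dots,n)$:* Put
$$z_i=y_i-\alpha_{i-1},\qquad\alpha_i=-\kappa(1-|z_i|)\,z_i.\tag{11}$$

The designed input is
$$u_e=\sigma\alpha_n.\tag{12}$$
These expressions are defined while all $|z_i|<1$. By induction, $|z_i(0)|\le i\,\kappa(1/2)^{i-1}|x(0)|/\sigma_0\le1/2$.

To write the closed loop, let $z_{n+1}=(u-u_e)/\sigma$, so that $|z_{n+1}|\le1$ by (4). Let $b_i=1$ for $i<n$ and $b_n=b$. Then
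$$\dot\sigma=-\lambda\sigma,\qquad\dot y_i=\lambda y_i+\mu_i+\Phi_i^\top(\sigma,\underline y_i)\theta,\qquad\mu_i=b_i(\alpha_i+z_{i+1}),\tag{13}$$
where
$$\Phi_i(\sigma,\underline y_i)=\frac{\phi_i(\sigma\underline y_i)}{\sigma}=\int_0^1D\phi_i(r\sigma\underline y_i)\,\underline y_i\,dr$$
extends smoothly through $\sigma=0$.

In the variables $(\sigma,\underline y_i)$, the parameter $\theta_j$ multiplies the field $G_j=(0,\Phi_{1j},\dots,\Phi_{ij})^\top$. For $\sigma\neq0$, the bracket $[G_j,G_l]$ consists of a zero followed by the first $i$ components of $\sigma^{-1}[g_j,g_l](\sigma y)$. Commuting pairs therefore remain commuting. Hence, under (C), Lemma 2 applies to each of these subsystems.

## 4 Stability analysis

We first prove that (C) is sufficient and then that it cannot be weakened.

### 4.1 Sufficiency

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (C) hold. Consider system (1) with the mechanism (4) and the controller (10)–(12). For every $R>0$ there are $C,t_*>0$ such that each solution with $|x(0)|\le R$ exists for all $t\ge0$ and satisfies*
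$$|x(t)|+|u(t)|\le C\,|x(0)|\,e^{-\lambda t},\qquad t_{k+1}-t_k\ge t_* .\tag{14}$$
*The constants depend on the regressors, the moduli, the design choices and $R,\delta,\ell_b,\bar b$. They do not depend on the particular signals $\theta$ and $b$.*

*Proof:* Assume $x(0)\ne0$. Let $[0,T)$ be the maximal interval on which the solution exists, $|z_i|<1$ for $i\le n$, and compact subintervals contain finitely many events. All constants below have only the stated dependence.

We prove by induction on $i$ that there are $d_i,C>0$ such that, on $[0,T)$,
$$|z_i|\le1-d_i,\qquad|\alpha_i(t)-\alpha_i(s)|\le C\omega(t-s)\quad(0\le t-s\le1).\tag{15}$$

Suppose that (15) holds for all smaller indices. Then $\alpha_0,\dots,\alpha_{i-1}$ are bounded, so $(\sigma,\underline y_i)$ stays in a fixed compact set. By (13), the part of its derivative that does not contain $\theta$ has norm at most $C+|\mu_i|$. Lemma 2 and the increment bound for $\alpha_{i-1}$ give
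$$\Big|z_i(t)-z_i(s)-\int_s^t\mu_i\Big|\le C_1\,\omega(t-s)\Big(1+\int_s^t|\mu_i|\Big),\qquad0\le t-s\le\bar h.\tag{16}$$
No bound on $\mu_i$ has been used. Decrease $\bar h$ so that $C_1\omega(\bar h)\le1/2$.

Let $c=\min\{1,\ell_b\}/4$. For $d\in(0,1/2)$, put $h=4d/(c\kappa(d))$. By concavity and (10), $\omega(h)=o(d)$. We can therefore fix $d$ so small that
$$\kappa(d)\ge4,\qquad h\le\bar h,\qquad C_1\omega(h)<d/2 .$$

Suppose that $z_i(t)=1-d/2$ at some time $t$, and let $s<t$ be the last earlier time at which $z_i=1-d$. On $[s,t]$ we have $z_i\in[1-d,1)$, and so
$$\mu_i\le-b_i\big(\kappa(d)/2-1\big)\le-c\,\kappa(d).$$
For $s'\in[s,t]$ with $t-s'\le h$, inequality (16) then gives
$$z_i(t)-z_i(s')<\frac d2-\frac c2\,\kappa(d)(t-s').$$
If $t-s\le h$, taking $s'=s$ gives $d/2<d/2$. If $t-s>h$, taking $s'=t-h$ gives $z_i(t)-z_i(s')<-3d/2$, although both values lie in $[1-d,1)$. Both cases are impossible.

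The same argument applies to $-z_i$, so $|z_i|<1-d/2$. Consequently $\alpha_i$ and $\mu_i$ are bounded. Now (16) gives $|z_i(t)-z_i(s)|\le C\omega(t-s)$ for $t-s\le\bar h$, and boundedness extends this to $t-s\le1$. On $|z_i|\le1-d/2$, $\alpha_i$ is a Lipschitz function of $z_i$. This completes the induction.

It follows that $y$ and $u/\sigma$ are bounded, which is the first estimate in (14) on $[0,T)$. Between events, for $t-t_k\le1$,
$$\frac{|u(t)-u_e(t)|}{\sigma(t)}=\big|e^{\lambda(t-t_k)}\alpha_n(t_k)-\alpha_n(t)\big|\le C_2\,\omega(t-t_k).$$
Any $t_*\in(0,1]$ with $C_2\omega(t_*)<\gamma_u$ is thus a lower bound on the inter-event times.

Finally, suppose that $T<\infty$. There are finitely many events before $T$, and $\theta$ is bounded on $[0,T]$. Hence $x$ has a limit at $T$, at which $|z_i|\le1-d_i$. The solution can then be continued, contrary to maximality. ∎

### 4.2 Necessity

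When (C) fails, admissible oscillations can produce an arbitrarily strong drift along a bracket. This is the mechanism of [12, 13]. Near the borderline, however, a single high frequency contributes too little, and many must be superposed. We use lacunary sums, as in Young's counterexample [7]. Their scales come from a two-modulus version of a standard discretization of concave functions [21].

**Lemma 3.** *Let $(j,l)\in\mathcal N$ satisfy $\int_0^1\omega_j'\omega_l'=\infty$, and put $X=[g_j,g_l]$. Fix $\delta,S,M>0$. For each integer $p\ge0$ there are a length $P$, with $1/P$ an integer and $P\to0$ as $p\to\infty$, and two smooth signals $\theta^\pm$ on $[0,P]$ with these properties.*

*(i) They have zero integral and satisfy (3) on $[0,P]$ with $\delta/2$ in place of $\delta$.*

*(ii) If $x$ solves (2) with $\theta=\theta^\pm$, and $|x|,|f|\le M$ on $[0,P]$, then*
$$\max_{[0,P]}|x-x(0)|=o(1),\qquad x(P)-x(0)=\int_0^Pf\pm SP\,X(x(0))+o(P)\tag{17}$$
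*as $p\to\infty$, uniformly over such $x$ and $f$.*

*Proof:* Both $\omega_j(h)/h$ and $\omega_l(h)/h$ tend to infinity as $h\to0$, since a bounded derivative would make the integral finite. Set $h_0=1$, and write $A_m=\omega_j(h_m)$ and $B_m=\omega_l(h_m)$. Let $h_{m+1}$ be the largest number in $(0,h_m)$ for which
$$A_{m+1}\le\frac{A_m}2,\qquad B_{m+1}\le\frac{B_m}2,\qquad\frac{A_{m+1}}{h_{m+1}}\ge\frac{2A_m}{h_m},\qquad\frac{B_{m+1}}{h_{m+1}}\ge\frac{2B_m}{h_m}.\tag{18}$$
Then $h_{m+1}\le h_m/4$, and at least one relation in (18) is an equality.

If the first relation is an equality, then
$$\int_{h_{m+1}}^{h_m}\omega_j'\omega_l'\le(A_m-A_{m+1})\frac{B_{m+1}}{h_{m+1}}=\frac{A_{m+1}B_{m+1}}{h_{m+1}} .$$
If the third is an equality, this integral is at most $(A_{m+1}/h_{m+1})B_m=2A_mB_m/h_m$. The other two cases are symmetric. Therefore
$$\sum_mA_mB_m/h_m=\infty.\tag{19}$$

Let $\nu_m$ be the power of two in $[1/h_m,2/h_m)$. These integers are strictly increasing. Put $P=1/\nu_p$. By (19), we can choose $N\ge p$ and $0<\eta\le\delta/60$ with
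$$\pi\eta^2\sum_{m=p}^NA_mB_m\nu_m=S .$$
For $p\le m\le N$, let $v^m$ have only the two nonzero components
$$v_j^m=\eta A_m(\cos2\pi\nu_mt-1),\qquad v_l^m=\pm\eta B_m\sin2\pi\nu_mt .$$
Set $w=\sum_{m=p}^Nv^m$ and $\theta^\pm=\dot w$. Every $v^m$ vanishes at $0$ and $P$. By (18) and concavity, an increment of $w_j$ over an interval of length $h$ has magnitude at most
$$\eta\sum_{h_m\le h}2A_m+\eta\sum_{h_m>h}4\pi h\frac{A_m}{h_m}\le(4+8\pi)\eta\,\omega_j(h)\le\frac\delta2\,\omega_j(h).$$
The same calculation applies to $w_l$, which proves (i).

For (ii), apply Lemma 1 to the partial sums of $w$, starting from zero. We may take $\varepsilon=\delta(A_p+B_p)$, which tends to zero. By (18),
$$|\dot w_j^{m,\tau}|\le8\pi\eta A_m/h_m,\qquad|\dot w_l^{m,\tau}|\le8\pi\eta B_m/h_m .$$
Hence $\bar a\le24\pi\eta^2\sum_{m=p}^NA_mB_m/h_m\le24S$. Distinct frequencies are orthogonal on $[0,P]$, so
$$\int_0^Pc_{jl}^{m,\tau}\,dt=\pm2\pi\tau\eta^2A_mB_m\nu_mP,\qquad\int_0^Pa_{jl}\,dt=\pm SP .$$

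By (6), $|\dot{\tilde x}|\le C(M+S)$. With (5), this proves the first part of (17). By (5) again, $\tilde x=x$ at both endpoints. Integrating (6) and using $X(x(t))=X(x(0))+o(1)$ proves the second part. ∎

We call these signals *bursts*. Any locally finite concatenation of bursts, even with different $S$ and $p$, belongs to $\Theta_\delta$. Indeed, complete bursts integrate to zero, and an interval meets at most two incomplete ones. The same holds for a finite concatenation extended by zero.

**Theorem 2.** *Suppose that the regressors are real analytic and that (C) fails. Let $b\equiv1$. There are initial states arbitrarily close to the origin with the following property. For every $\delta>0$ and every controller satisfying (R1) for that initial state and that $\delta$, some $\theta\in\Theta_\delta$ gives $x_1(t)\not\to0$.*

*Proof:* Choose a pair violating (C), and let $X$ be its bracket. Let $i$ be the first index with $X_i\not\equiv0$. By triangularity, $X_i$ depends only on $\underline x_i$. Put $U=\{X_i\ne0\}\subset\mathbb R^i$. For a scalar function $r$, write $\underline r=(r,\dot r,\dots,r^{(i-1)})$.

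*Step 1: A reference curve in $U$.* Fix any $c\neq0$ and consider
$$r(t)=c+\sum_{k=1}^ic_ke^{-kt}.$$
Solving a Vandermonde system, we can choose the $c_k$ so that $\underline r(0)\in U$. Then $X_i(\underline r(t))=F(e^{-t})$, where $F$ is real analytic on $\mathbb R$ and $F(1)\ne0$. Thus $F$ has no zeros in some interval $(0,\zeta_0]$.

After a time shift, $\underline r(t)\in U$ for all $t\ge0$, and $\underline r(0)$ is as close to $(c,0,\dots,0)$ as desired. Take $x(0)=(\underline r(0),0,\dots,0)$. This state is arbitrarily small when $c$ is small and the shift is large.

For each integer $T\ge0$, choose $\epsilon_T\in(0,2^{-T}]$ with the following property. Every point within $\epsilon_T$ of $\underline r(T)$ can be joined to $\underline r(T+1)$ by a smooth curve of the form $\underline\varrho:[T,T+1]\to U$. Such an $\epsilon_T$ exists because $U$ is open: add a small Hermite interpolation polynomial to $r$.

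We construct $\theta$ from bursts so that
$$|\underline x_i(T)-\underline r(T)|\le\epsilon_T\qquad\text{for every integer }T\ge0.\tag{20}$$
By causality, appending a burst does not change the trajectory already constructed.

*Step 2: Choice of bursts on $[T,T+1]$.* Suppose that (20) holds at $T$. Choose $\underline\varrho$ as above, starting from $\underline x_i(T)$, and put $e=\underline x_i-\underline\varrho$. Take $\rho\in(0,\epsilon_{T+1}]$ and $\gamma>0$ such that $|X_i|\ge\gamma$ within distance $\rho$ of this curve.

By (R1), one constant $M$ bounds $|x|$ and $|f|$ on $[0,T+1]$ for all $\theta\in\Theta_\delta$. Enlarge it so that $|\varrho^{(i)}|\le M$, and set $S=3M/\gamma$.

At each grid point $s_k=T+kP<T+1$, start a burst whose sign satisfies
$$\pm X_i(\underline x_i(s_k))\,e_i(s_k)\le0 .$$
Let $s^*$ be the first grid point at which $|e|>\rho$, or $T+1$ if there is none. All estimates below are for $p\to\infty$, uniformly in $k$.

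*Step 3: The error remains small.* For $s_k<s^*$, (17) shows that $e_i(s_{k+1})-e_i(s_k)$ differs from $\pm SPX_i(\underline x_i(s_k))$ by at most $2MP+o(P)$. The bracket term has magnitude at least $3MP$. For large $p$, the increment is therefore $O(P)$, and its product with $e_i(s_k)$ is nonpositive.

Since $e_i(T)=0$, we obtain $e_i(s_k)=O(P)$ for all $s_k\le s^*$. The first part of (17) then gives $e_i=o(1)$ throughout $[T,s^*]$.

For $i'<i$ we have $X_{i'}\equiv0$. Summing (17) over at most $1/P$ bursts gives
$$e_{i'}(s_k)=\int_T^{s_k}e_{i'+1}\,dt+o(1).$$
Descending from $i'=i-1$ to $1$, and using the first part of (17) between grid points, we obtain $e=o(1)$ on $[T,s^*]$.

For large $p$, therefore, $|e(s^*)|\le\rho$. Hence $s^*=T+1$, and (20) holds at $T+1$.

The resulting parameter has finitely many bursts in each unit interval, so it belongs to $\Theta_\delta$. By (20), $x_1(T)\to c\ne0$ along the integers. ∎

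Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Consider system (1) with real-analytic regressors under Assumptions 1 and 2. Some controller achieves uniform regulation if and only if (C) holds. In that case, the event-triggered controller (4), (10)–(12) achieves (14).*

**Remark 3.** Three special cases illustrate the test.

- For $\omega_j(h)=h^{\beta_j}$ with $0<\beta_j\le1$, it requires $\beta_j+\beta_l>1$ for each noncommuting pair. On analytic plants with Hölder moduli, the controller with $\kappa(d)=e^{1/d}$ thus achieves uniform regulation whenever any controller does.
- For a common modulus proportional to $h^{1/2}(\ln(1/h))^{-a}$ near zero, and $\mathcal N\neq\emptyset$, it requires $a>1/2$.
- A pair containing a bounded parameter, with $\omega_l(h)=h$, always passes.

## 5 Illustrative examples

Consider first
$$\dot x_1=x_2+\theta_1x_1^2+\theta_2x_1,\qquad\dot x_2=b(t)u+\theta_3x_2^2 .$$
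Here $[g_1,g_2]=(-x_1^2,0)^\top$, while $g_3$ commutes with both other fields. Uniform regulation is possible exactly when $\int_0^1\omega_1'\omega_2'<\infty$, whatever $\omega_3$ may be. It is possible for the Hölder exponents $(\beta_1,\beta_2)=(0.1,0.95)$ and impossible for $(1/2,1/2)$.

Removing $\theta_2$ and $\theta_3$ gives the example of [2],
$$\dot x_1=x_2+\theta(t)x_1^2,\qquad\dot x_2=b(t)u.\tag{21}$$
Condition (C) is then empty, so Theorem 1 applies to every modulus $\omega$. The next result shows that rough moduli force large inputs. It also shows that, although $\delta$ may be unknown, the modulus cannot be entirely unknown.

**Proposition 1.** *Consider (21) with $b\equiv1$.*

*(i) Let $x(0)=(R,0)$ with $\delta R\ge4$, and let $h$ satisfy $\delta\omega(h)=4/R$. There is $\theta\in\Theta_\delta$ for which every input that prevents finite escape has $\sup|u|>2R/h^2$. For $\omega(h)=h^\beta$, this bound is $2R(\delta R/4)^{2/\beta}$.*

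*(ii) No single controller satisfies (R1) for all moduli.*

*Proof:* (i) Take $\theta=4/(Rh)$ on $[0,h)$ and zero afterwards. By concavity, $\theta\in\Theta_\delta$. If $|u|\le2R/h^2$, then $|x_2|\le2R/h=\theta R^2/2$ on $[0,h)$. Thus $x_1\ge R$ and $\dot x_1\ge\theta x_1^2/2$, so the solution escapes by time $h/2$.

(ii) Suppose that such a controller exists, and take $x(0)=(1,0)$ and $T_0=0$. For $m\ge1$, apply $\theta=2^{m+1}$ from $T_{m-1}$ until the first time $T_m$ at which $|x|=2^m$. Each stage involves only a bounded parameter, so the solution exists by (R1) for $\omega(h)=h$.

During each stage, $x_1\ge1$ and $\dot x_1\ge\theta x_1^2/2$. Hence $T_m$ is finite, and
$$\int_0^{T_m}\theta\le2\Big(1-\frac1{x_1(T_m)}\Big)\le2 .$$
It follows that $T_m\uparrow T_\infty\le1/2$, and that $\theta$ is nondecreasing and integrable on $[0,T_\infty)$. Put
$$\delta=\int_0^{T_\infty}\theta,\qquad\omega(h)=\frac1\delta\int_{\max\{0,T_\infty-h\}}^{T_\infty}\theta .$$
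Then $\omega$ is a modulus. Each truncation $\theta\mathbf 1_{[0,T_m)}$ belongs to the corresponding class $\Theta_\delta$ and gives $|x(T_m)|=2^m$. This contradicts (R1) on $[0,1]$. ∎

## 6 Concluding remarks

For real-analytic strict-feedback systems, condition (C) is the exact limit to which the bounded-parameter assumption of [2] can be relaxed within the classes (3) while retaining uniform regulation. Whenever any deterministic causal controller achieves this objective, an event-triggered controller does so with exponential convergence and a positive minimum inter-event time. Beyond the limit, two oscillating parameters can create a drift that defeats every controller with uniform state and input bounds.

The positive result assumes exact state measurements, and its constants depend on the unknown bounds and have not been optimized. The converse uses analyticity to construct the reference curve. Finding the exact criterion for merely smooth regressors and the best dependence of the inter-event time on $\delta$ remains open.
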